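# A Short Proof that Interventions Preserve Well-Posedness of Hybrid Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual reasoning about a hybrid dynamical system requires that the intervened model still have a unique, measurable solution. Zane et al. (2025) proved this for dynamically triggered, instantaneous interventions by carrying an auxiliary set-valued system through each intervention. We give a shorter, self-contained proof that does not carry one. Their standing assumption turns out to describe systems that jump exactly when they cannot flow. Intervention preserves this description by a single set identity, and one recursion then gives existence, uniqueness, and measurability. The argument recovers the full theorem while dropping two of its hypotheses: trajectories may cross the boundary of the trigger set infinitely often, and the interventional jump map may be discontinuous.

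## 1 Introduction

Many policies act when a continuously evolving state reaches a threshold. A dose is given when a concentration falls too low, or a fishery closes when its quota is met. Hybrid dynamical systems model such policies through constraints on where the state may flow and where it may jump (Goebel et al., 2012).

Zane et al. (2025) gave these models a counterfactual semantics in which an intervention edits the constraints. Edited constraints need not determine a trajectory, so the semantics rests on their theorem 1. It says that finitely many interventions preserve their standing assumption, and hence leave a unique solution that is Borel measurable in the initial condition and parameters.

The standing assumption is indirect. It asks that the model be the "lowering" of an "upstream" system with six properties. The original proof therefore defines a second intervention operator on upstream systems, shows that it commutes with lowering, and checks that it preserves all six properties. We instead restate the assumption as a property of the model itself, which makes these three steps unnecessary.

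This paper contributes:

1. An intrinsic form of the standing assumption (lemma 1).
2. A short proof of the preservation theorem (theorem 1) that uses only elementary topology and measurability, and invokes no result from hybrid systems theory.
3. The removal of two hypotheses on interventions, with an example that violates both (section 5).

## 2 Related Work

**In Causality.** Peters & Halpern (2021) and Boeken & Mooij (2024) treat interventions on continuous-time models at prescribed times, and Khan et al. (2026) study actual causation in hybrid domains. The semantics and the theorem considered here are due to Zane et al. (2025), whose proof is the only one we know of. We keep two of its ingredients. The inclusions in eq. (3) occur within their lemma 3, where they are obtained using a non-oscillation hypothesis that we do not need. Our measurability argument follows their lemma 7 and theorem 2 in testing rational times and iterating over jumps.

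**In Control Theory.** Describing determinism and non-blocking through the states from which flow is impossible is standard (Lygeros et al., 2003; Goebel et al., 2012, Props. 2.10–2.11). Heemels et al. (2026) give recent existence results of this kind for systems with inputs. Closing the graph of a jump map, as we do in lemma 1, is the device of Krasovskii regularization (Sanfelice et al., 2008). Building a trajectory by alternating exit times and resets is familiar from piecewise-deterministic processes (Davis, 1984) and impulsive semidynamical systems (Kaul, 1994). What we add is that an upstream system can be rebuilt from the lowered model alone, so none has to be tracked through the interventions.

## 3 Parameterized Hybrid Systems

Definitions 1 to 3 and assumption 1 restate the setting of Zane et al. (2025). Fix $\mathcal S\subseteq\mathbb R^n$ and $\Theta\subseteq\mathbb R^m$, and let $X=\mathcal S\times\Theta$. All three carry their subspace topologies and Borel $\sigma$-algebras. We identify a map $A:\Theta\rightrightarrows\mathcal S$ with the set $\{(x,\theta):x\in A(\theta)\}\subseteq X$, and call the sets $A(\theta)$ its *sections*.

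For a set-valued map $M$, the domain $\operatorname{dom}M$ is the set where $M$ is nonempty, and $M|_A$ equals $M$ on $A$ and is empty elsewhere. We write $M_\theta=M(\cdot,\theta)$ for maps on $X$. A map $M:\mathcal S\rightrightarrows Y$ is *outer semi-continuous* (osc) relative to $A\subseteq\mathcal S$ if the graph of $M|_A$ is closed in $A\times Y$. It is *locally bounded* relative to $A$ if $M|_A$ is bounded near each point of $A$. When $A$ is closed, this makes $M|_A$ locally bounded on all of $\mathcal S$.

**Definition 1 (Parameterized Hybrid System).** A system $\mathcal P=(C,F,D,G)$ consists of a flow set $C\subseteq X$, a flow map $F:X\rightrightarrows\mathbb R^n$, a jump set $D\subseteq X$, and a jump map $G:X\rightrightarrows\mathcal S$, with $C\subseteq\operatorname{dom}F$ and $D\subseteq\operatorname{dom}G$. The jump map is given as a finite list of maps and acts as their union. Its final entry is $\operatorname{last}(G)$, and a single map counts as a list of length one.

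Every flow set below has closed sections, so the usual solution concept reads as follows.

**Definition 2 (Solutions).** Let $I_0,I_1,\dots$ be a finite or infinite sequence of intervals, possibly single points, each containing its left endpoint. Suppose $I_0$ starts at $0$, and each interval with a successor is compact and ends where its successor starts. A function $\psi$ on $\bigcup_j I_j\times\{j\}$, locally absolutely continuous in $t$, is a *solution* from $p=(\xi,\theta)\in C\cup D$ if $\psi(0,0)=\xi$ and

- $\psi(t,j)\in C(\theta)$ on the interior of $I_j$, and $\dot\psi(t,j)\in F_\theta(\psi(t,j))$ for almost every $t\in I_j$;
- $\psi(t,j)\in D(\theta)$ and $\psi(t,j+1)\in G_\theta(\psi(t,j))$ whenever $t\in I_j\cap I_{j+1}$.

A solution is *maximal* if no solution properly extends it, and *nontrivial* if its domain has more than one point. Suppose each $p\in C\cup D$ has a unique maximal solution $\psi_p$, and let $T(p)=\sup\bigcup_jI_j$ be its lifetime. The *time-parameterized solution* and the *common horizon* are
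$$\varphi(t;p)=\psi_p\big(t,\max\{j:t\in I_j\}\big)\quad\text{for }0\le t<T(p),\qquad t^+=\inf_pT(p).$$

**Definition 3 (Lowering).** Let $V(C)$ be the set of $(\xi,\theta)\in X$ from which flow is possible. That is, for some $\epsilon>0$, an absolutely continuous solution of $\dot z\in F_\theta(z)$ on $[0,\epsilon]$ has $z(0)=\xi$ and $z((0,\epsilon])\subseteq C(\theta)$. Then
$$\operatorname{lower}(C,F,D,G)=\big(C,\ F,\ D\setminus V(C),\ \operatorname{last}(G)\big).$$

We state the standing assumption in its detailed form, which is assumption 5 of Zane et al.

**Assumption 1 (Assumptions on the System).** The system $\mathcal P=(C,F,D,G)$ equals $\operatorname{lower}(\mathcal P_\uparrow)$ for some system $\mathcal P_\uparrow=(C,F,D_\uparrow,G_\uparrow)$ with the following properties.

- **(P1)** For each $\theta$, the sets $C(\theta)$ and $D_\uparrow(\theta)$ are closed. The map $F_\theta$ is osc and locally bounded relative to $C(\theta)$, and convex-valued there. The map $(G_\uparrow)_\theta$ is osc and locally bounded relative to $D_\uparrow(\theta)$.
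- **(P2)** $C\setminus D_\uparrow\subseteq V(C)$.¹
- **(P3)** For each $(\xi,\theta)\in X$ and $a>0$, the inclusion $\dot z\in F_\theta(z)$ has exactly one absolutely continuous solution $z:[0,a]\to\mathcal S$ with $z(0)=\xi$. For each $t$, its value $z(t;\xi,\theta)$ is Borel in $(\xi,\theta)$.
- **(P4)** $C$ is osc in $\theta$, that is, closed in $X$.
- **(P5)** $D_\uparrow$ is Borel.
- **(P6)** $\operatorname{last}(G_\uparrow)$ is single-valued and Borel on its domain.

¹ Proposition 1 of Zane et al. prints a union in place of this difference. The difference is what their lemmas 4 and 6 use, and it is the standard condition (see Chai & Sanfelice, 2018, appendix).

We now describe these systems without reference to $\mathcal P_\uparrow$.

**Definition 4 (Exit-Triggered System).** A system $(C,F,D,G)$ is *exit-triggered* if $F$ satisfies the conditions placed on it in (P1) and (P3), and

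- **(E1)** $C$ is closed in $X$;
- **(E2)** $D=E\setminus V(C)$ for a Borel set $E\supseteq C$ with closed sections;
- **(E3)** $G$ is a single map, single-valued and Borel on its domain, and each $G_\theta$ is locally bounded on $\mathcal S$.

Since $C$ is closed, $V(C)\subseteq C$, and so $E=C\cup D$ is the set of admissible initial data. Condition (E2) says that an admissible state jumps exactly when it cannot flow.

**Example 1 (Dosage at a Threshold).** In a version of the dosage model of Zane et al., take $\mathcal S=\mathbb R$, $\dot x=-x$, $C=[1,\infty)$, $D=(-\infty,1]$ and $G(x)=\{x+1\}$. Then $V(C)=(1,\infty)$, and the system is exit-triggered with $E=\mathbb R$.

**Lemma 1 (Intrinsic Form of Assumption 1).** *(a) If $(C,F,D,G)$ meets assumption 1, then $(C,F,D,G|_D)$ is exit-triggered. (b) Every exit-triggered system meets assumption 1.*

For (b), we let the upstream system jump everywhere on $E$. This makes (P2) vacuous, and lowering discards the extra jumps. The proof is in appendix C.

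**Lemma 2 (Existence, Uniqueness, and Measurability).** *An exit-triggered system has a unique maximal solution from each $p\in E$, and this solution is nontrivial. The set $\{(t,p):p\in E,\ 0\le t<T(p)\}$ is Borel, and $\varphi$ is Borel on it.*

The proof is in appendix D.

## 4 Instantaneous Interventions on Exit-Triggered Systems

An intervention is specified by a trigger set $\tilde D\subseteq X$ and a jump map $\tilde G:X\rightrightarrows\mathcal S$. Write $U=\{(x,\theta):x\in\operatorname{int}\tilde D(\theta)\}$.

**Definition 5 (Instantaneous Intervention; Zane et al., 2025, Def. 4).** For $\mathcal P=(C,F,D,G)$, let $\operatorname{instint}(\mathcal P,\tilde D,\tilde G)=(C',F,D',G')$, where
$$C'=C\setminus U,\qquad D'=\big(\tilde D\setminus V(C')\big)\cup D,\qquad G'=G|_{D\setminus\tilde D}\cup\tilde G|_{\tilde D}.\tag{1}$$

### 4.1 Intervention Preserves Existence, Uniqueness, and Measurability

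**Assumption 2 (Assumptions on the Intervention).**

- **(I1)** $\tilde D$ is Borel with closed sections, and $U$ is open.
- **(I2)** $\tilde G$ is single-valued and Borel on its domain, which contains $\tilde D$. Each $\tilde G_\theta$ is locally bounded relative to $\tilde D(\theta)$.

This is assumption 2 of Zane et al. with two requirements deleted. They also ask that $\tilde G_\theta$ be osc relative to $\tilde D(\theta)$, and that $\tilde D$ be *well-behaved*. The latter means that every flow, on some interval $(0,\epsilon]$, lies entirely inside or entirely outside $\operatorname{int}\tilde D(\theta)$.

**Theorem 1 (Finitely Many Interventions Preserve Well-Posedness).** *Let $\mathcal P$ meet assumption 1, and let $(\tilde D_k,\tilde G_k)$ meet assumption 2 for $k=1,\dots,K$. Put $\operatorname{instint}_k=\operatorname{instint}(\cdot,\tilde D_k,\tilde G_k)$ and*
$$\mathcal P'=(C',F,D',G')=(\operatorname{instint}_1\circ\cdots\circ\operatorname{instint}_K)(\mathcal P).\tag{2}$$
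*Then:*

1. *$\mathcal P'$ meets assumption 1.*
2. *$\mathcal P'$ has a unique maximal solution, which is nontrivial, from every point of $C'\cup D'=C\cup D\cup\bigcup_k\tilde D_k$.*
3. *Its time-parameterized solution $\varphi(t;\xi,\theta)$ is jointly Borel on $\{t<T(\xi,\theta)\}$. In particular, it is Borel in $(\xi,\theta)$ for each fixed $t\in[0,t^+)$.*

By part 2, if $\mathcal P$ has solutions from all of $\mathcal S\times\Theta$, then so does $\mathcal P'$. The theorem follows at once from lemmas 1 and 2 and the next lemma (appendices A and B).

**Lemma 3 (Intervention Preserves Exit Triggering).** *If $\mathcal P$ is exit-triggered with admissible set $E$, and $(\tilde D,\tilde G)$ meets assumption 2, then $\operatorname{instint}(\mathcal P,\tilde D,\tilde G)$ is exit-triggered with admissible set $E\cup\tilde D$.*

Table 1 shows what becomes of each part of the original argument.

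| Task | Zane et al. (2025) | This paper |
|---|---|---|
| Follow $\mathcal P_\uparrow$ through each intervention | Second operator and commutation lemma (definition 20, lemma 3) | Not needed; eq. (4) acts on the model itself |
| Preserve (P2) | Well-behaved sets and a boundary decomposition (observation 1, lemma 4) | Vacuous, since $D_\uparrow\supseteq C$ |
| Keep the jump map osc | Analysis of overlapping jump sets (lemma 4) | Automatic, since its graph is a closure |
| Existence and uniqueness | Verification of two imported propositions (lemma 6) | The recursion in eq. (6) |
| Measurability | Closure of the flowable region, then a recursion (observation 5, lemma 7, theorem 2) | The same eq. (6) |

Table 1: The two proofs compared. Numbers in the middle column refer to the original paper.

## 5 Case Study: An Oscillating Trigger with a Discontinuous Reset

Let $\mathcal S=\mathbb R$, let $\Theta$ be a point, and start from $\dot x=1$ with $C=\mathbb R$ and $D=\emptyset$. Intervene with
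$$\tilde D=\{0\}\cup\bigcup_{i\ge1}\Big[\tfrac1{2i+1},\tfrac1{2i}\Big],\qquad\tilde G(x)=\{\lceil x\rceil+1\}.$$
The flow from $0$ meets both $\operatorname{int}\tilde D$ and its complement on every interval $(0,\epsilon]$, so $\tilde D$ is not well-behaved. The reset equals $1$ at $0$ and $2$ on the rest of $\tilde D$, so it is not osc relative to $\tilde D$. The original theorem therefore does not apply.

Assumption 2 does hold, and theorem 1 applies. Here $D'=\{0\}\cup\bigcup_i[\frac1{2i+1},\frac1{2i})$. A solution jumps once, to $1$, if $\xi\le0$. It jumps once, to $2$, if $0<\xi<\frac12$, and it never jumps if $\xi\ge\frac12$.

## 6 Limitations and Future Work

As in the original theorem, nothing here bounds $t^+$ from below. An intervention can introduce Zeno behavior or send the state outside the admissible set, so $t^+$ may be $0$. Part 3 of theorem 1 still covers each trajectory up to its own lifetime.

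The upstream system built in lemma 1 allows many more solutions than the model does, so it is a poor choice for stability analysis. Remark 1 gives a smaller one under the original hypotheses. We do not treat stochastic dynamics or the identification of causal estimands.

## 7 Conclusion

The systems admitted by Zane et al. (2025) are, apart from routine regularity conditions, those that jump exactly when they cannot flow. A closed trigger set does not affect whether flow can start from a point outside it, so intervention preserves this class. The preservation theorem follows from this observation and an explicit construction of the solution.

## A Proof of Theorem 1

*Proof.* If $K=0$, part 1 is the hypothesis. For everything else we may replace $G$ by $G|_D$, since this changes neither the solutions of $\mathcal P$ nor the result of eq. (1). By lemma 1(a), $\mathcal P$ is then exit-triggered. By lemma 3, applied $K$ times, so is $\mathcal P'$, with admissible set $C\cup D\cup\bigcup_k\tilde D_k$. Lemma 1(b) gives part 1, and lemma 2 gives parts 2 and 3. $\square$

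## B Proof that Intervention Preserves Exit Triggering

*Proof of lemma 3.* The conditions on $F$ pass from $C$ to its subset $C'$, and $D'\subseteq D\cup\tilde D=\operatorname{dom}G'$. Condition (E1) holds because $C$ is closed and $U$ is open. Condition (E3) holds because $G'$ is pieced together, along the Borel set $\tilde D$, from $G$ and $\tilde G|_{\tilde D}$, which both satisfy (E3).

For (E2), write $V=V(C)$ and $V'=V(C')$. We have
$$V'\subseteq V\qquad\text{and}\qquad V\setminus\tilde D\subseteq V'.\tag{3}$$
The first inclusion holds because $C'\subseteq C$. For the second, a flow in $C(\theta)$ that starts outside the closed set $\tilde D(\theta)$ stays outside it for a short time. During that time it lies in $C(\theta)\setminus\tilde D(\theta)\subseteq C'(\theta)$. It follows that
$$D'=(\tilde D\setminus V')\cup(E\setminus V)=(E\cup\tilde D)\setminus V'.\tag{4}$$
Indeed, by eq. (3), a point of $\tilde D$ belongs to either side exactly when it is not in $V'$, and outside $\tilde D$ the sets $V$ and $V'$ agree. Finally, $E\cup\tilde D$ is Borel, has closed sections, and contains $C'$. $\square$

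## C Proof that Exit Triggering Captures Assumption 1

*Proof of lemma 1.* (a) Take $E=C\cup D_\uparrow$, which is Borel with closed sections. By (P2), $C\setminus V(C)\subseteq D_\uparrow$, so $E\setminus V(C)=D_\uparrow\setminus V(C)=D$. This is (E2), and (E1) is (P4). The map $G|_D$ is single-valued and Borel by (P6). For each $\theta$ it is locally bounded by (P1), being contained in $G_\uparrow|_{D_\uparrow}$. This is (E3).

(b) Let $H_\theta$ be the map whose graph is the closure, in $\mathcal S\times\mathcal S$, of the graph of $G_\theta$ together with the diagonal. Then $H_\theta$ is osc, is nonempty everywhere, and contains $G_\theta$. It is also locally bounded: each point has an open neighborhood $N$ with $N\cup G_\theta(N)$ inside a closed ball, and $H_\theta(N)$ lies in the same ball. Set
$$\mathcal P_\uparrow=\big(C,\ F,\ E,\ (H,G)\big).$$
By (E2), $\operatorname{lower}(\mathcal P_\uparrow)=\mathcal P$. The list $(H,G)$ acts as $H$, so (P1) holds. Condition (P2) holds because $C\setminus E$ is empty, and (P3) to (P6) are part of definition 4. $\square$

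## D Proof that Exit Triggering Gives Existence, Uniqueness, and Measurability

*Proof of lemma 2.* We append the constant $\theta$ to the state, so that solutions take values in $X$. Put $\Phi_t(\xi,\theta)=(z(t;\xi,\theta),\theta)$, and put $g(x,\theta)=(y,\theta)$ when $G(x,\theta)=\{y\}$. By (P3), $\Phi_t(p)$ is continuous in $t$ and Borel in $p$, and $\Phi_{s+t}=\Phi_t\circ\Phi_s$. Define the exit time
$$\tau(p)=\inf\{t>0:\Phi_t(p)\notin C\}\in[0,\infty].$$
Uniqueness of flows gives $V(C)=\{\tau>0\}$, so $D=E\cap\{\tau=0\}$. If $0\le s<\tau(p)$, then $\tau(\Phi_s(p))>0$. Hence
$$\Phi_s(p)\notin D\qquad\text{for }0\le s<\tau(p).\tag{5}$$

**Existence.** Given $p\in E$, set $t_0=0$, $p_0=p$, and
$$t_{j+1}=t_j+\tau(p_j),\qquad p_{j+1}=g\big(\Phi_{\tau(p_j)}(p_j)\big).\tag{6}$$
We define $p_{j+1}$ only if $\tau(p_j)<\infty$ and $\Phi_{\tau(p_j)}(p_j)\in D$, and otherwise stop. Whenever $p_j$ is defined, let
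$$\psi_p(t,j)=\Phi_{t-t_j}(p_j)\qquad\text{for real }t\in[t_j,t_{j+1}].$$
This arc lies in $C$ for $t_j<t<t_{j+1}$ and jumps only from $D$, by $g$. It is therefore a solution.

**Uniqueness.** Let $\psi$ be any solution from $p$, with intervals $I_j$. Suppose that $p_j$ is defined, $I_j$ starts at $t_j$, and $\psi(t_j,j)=p_j$, as is true for $j=0$. By (P3) and continuity, $\psi(t,j)=\Phi_{t-t_j}(p_j)$ on $I_j$. These points lie in $C$ on the interior of $I_j$, so the length $\ell$ of $I_j$ is at most $\tau(p_j)$.

If $I_{j+1}$ exists, then $\Phi_\ell(p_j)\in D$, and eq. (5) forces $\ell=\tau(p_j)$. The jump thus occurs at $t_{j+1}$ and lands at $p_{j+1}$. By induction, every solution from $p$ is a restriction of $\psi_p$, which is therefore the unique maximal solution. It is nontrivial because $p\in D\cup V(C)$ admits a jump or a flow.

**Measurability.** The map $(t,p)\mapsto\Phi_t(p)$ is Borel, being the pointwise limit of the Borel maps $(t,p)\mapsto\Phi_{\lfloor kt\rfloor/k}(p)$ as $k\to\infty$. This is the standard joint measurability of Carathéodory functions (Aliprantis & Border, 2006, Ch. 4). Since $X\setminus C$ is open and flows are continuous,
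$$\{\tau<a\}=\bigcup_{q\in\mathbb Q\cap(0,a)}\Phi_q^{-1}(X\setminus C).$$
Thus $\tau$ is Borel, and so is $D=E\cap\{\tau=0\}$. By induction on eq. (6), the set of $p$ for which $p_j$ is defined is Borel, and $p_j$, $t_j$ and $t_{j+1}$ are Borel functions on it. The Borel sets
$$\{(t,p):p_j\text{ is defined and }t_j\le t<t_{j+1}\},\qquad j=0,1,\dots,$$
partition $\{(t,p):p\in E,\ 0\le t<T(p)\}$. On the $j$th set, $j$ is the largest index with $(t,j)\in\operatorname{dom}\psi_p$. So there $\varphi(t;p)$ is the state component of $\Phi_{t-t_j}(p_j)$, which is Borel in $(t,p)$. $\square$

## E Variants of the Assumptions

Neither remark is used above.

**Remark 1 (A Smaller Upstream System).** Let $K\ge1$, and suppose the maps $\tilde G_k$ are also osc, as Zane et al. assume. Then $\mathcal P'$ has an upstream system with jump set and jump map
$$B=D_\uparrow\cup\bigcup_k\tilde D_k,\qquad\big(G_\uparrow|_{D_\uparrow},\ \tilde G_1|_{\tilde D_1},\dots,\tilde G_K|_{\tilde D_K},\ G'\big).$$
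Since $D'\subseteq B\subseteq C'\cup D'$, condition (E2) for $\mathcal P'$ gives both $B\setminus V(C')=D'$ and (P2). The entry $G'$ is contained in the union of the others. For each $\theta$, the list therefore acts as a finite union of locally bounded maps with closed graphs, which gives (P1). Conditions (P3) to (P6) are immediate.

This is essentially the upstream system of Zane et al., who follow the plant–controller composition of Sanfelice (2021). The argument also proves their theorem if graphs of jump maps are required to be closed in $\mathcal S\times\mathbb R^n$ instead of $\mathcal S\times\mathcal S$, a distinction that arises only when $\mathcal S$ is not closed.

**Remark 2 (Omitting (P2)).** The abridged standing assumption in the main text of Zane et al. does not list (P2). To treat that version, delete the requirement $E\supseteq C$ from (E2) and take $E=D_\uparrow$ in lemma 1(a). The same proofs apply, except that solutions start from the Borel set $C\cup D=C\cup E$ and may be trivial.
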